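# The Exact Second-order Minimax Risk of Data Collection from Biased and Costly Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner with budget $B$ buys observations from sources that differ in price and group composition, in order to estimate a target mean or a vector of group means. Harding, Singh and Kandasamy (2026) found the leading term of the minimax risk and placed the remainder between $-O(B^{-3/2})$ and $o(B^{-1})$. We show that the remainder is $O(B^{-2})$ and find its exact coefficient, for both estimands and every instance of their model. The coefficient is a cost of random group counts minus a gain from bounded means. Their policy does not attain it, and we construct one that does.

We then drop the assumption that the source compositions are known. A sequential policy still attains the same leading term, at an added risk of $(\sigma^2C+o(1))B^{-2}\log B$ with an explicit $C$. We prove that $C$ is optimal among uniformly good policies.

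## 1 Introduction

A study that recruits from several sites must decide how to divide its money among them. Sites charge different prices and reach different mixtures of people, and a participant's group is often learned only after payment.

**Beyond the effective sample size.** Harding, Singh and Kandasamy (2026), henceforth HSK, solved this problem to first order: maximize the effective sample size, then post-stratify. First-order theory cannot rank the many policies that share the optimal leading term.

**Example.** The target has $K$ groups of equal size. There is one pure source for each group and one source that mixes the groups equally. Every draw costs 1, and $B$ is a multiple of $K$. Responses have variance at most $\sigma^2$ and group means in $[-R,R]$.

Dividing the budget among the pure sources gives effective sample size $B$. So does spending it all on the mixed source. Under post-stratification the worst-case risks are $\sigma^2/B$ and $\sigma^2/B+(K-1+o(1))\sigma^2/B^2$. Neither is optimal: our results show that the minimax risk is $\sigma^2/B-(\pi^2+o(1))\sigma^4/(R^2B^2)$.

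Thus both the plan and the estimator can be improved. Moreover, the effective sample size can be computed only if the composition of every source is known. We therefore ask:

> *What is the minimax risk beyond its leading term, and what does it cost to learn the sources while sampling them?*

### 1.1 Model

**Environment.** We use the model of HSK, with $K$ groups and $M$ sources. A draw from source $m$ costs $c_m>0$ and returns $(Z,Y)$. The group label $Z\in[K]$ has distribution $p_m$. The law of $Y$ given $Z=z$ is common to all sources and has mean $\mu_z$. The class $\mathcal P(R,\sigma)$ consists of all conditional laws with $|\mu_z|\le R$ and $\operatorname{Var}(Y\mid Z=z)\le\sigma^2$, where $R,\sigma>0$. The matrix $P$ with columns $p_m$ *covers*, meaning that each row has a positive entry.

**Estimands.** Problem PM is to estimate $q^\top\mu$ under squared loss, for a known target distribution $q$. Problem GM is to estimate $\mu$ under squared Euclidean loss. We treat them together by setting
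$$a_z=q_z^2\ \ \text{(PM)},\qquad a_z=1\ \ \text{(GM)},\qquad F(u)=\sum_z a_z/u_z .$$

We write the proofs for $q>0$. If $q$ has zeros, restrict group-indexed vectors and the meaning of "covers" to its support. Off the support, set $\mu_z=0$ in the priors and $g_z=0$ below. Divergences are still taken over all $K$ groups, and nothing else changes.

**Policies.** A *fixed-plan policy* consists of a vector $n\in\mathbb N^M$ of sample sizes with $c^\top n\le B$, and an estimator. The minimax risk $\mathcal R^*(B)$ of HSK is the smallest worst-case risk over $\mathcal P(R,\sigma)$ among these policies.

A *sequential policy* chooses each source, or stops, using the past data and a random seed. It spends at most $B$ on every path. For either kind of policy, $n$ denotes the final source counts and $N\in\mathbb N^K$ the final group counts. All limits are as $B\to\infty$ with the instance fixed.

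### 1.2 Summary of our contributions and techniques

For PM, $F(Pn)$ is the reciprocal of the effective sample size of $n$. For GM it is $K^2$ times that reciprocal, taken under the uniform target. Let $F_B^*$ be the minimum of $F(Pn)$ over feasible plans. The main result of HSK is
$$\sigma^2F_B^*-O(B^{-3/2})\ \le\ \mathcal R^*(B)\ \le\ \sigma^2F^*_B+o(B^{-1}).$$

**Second-order constants.** Consider the convex program
$$V=\min\{F(Px):x\ge0,\ c^\top x\le1\},\tag{1}$$
and let $\mathcal X$ be its set of minimizers. Since $F$ is strictly convex and decreasing, all $x\in\mathcal X$ have $c^\top x=1$ and share one vector $\lambda=Px>0$. Put
$$g_z=a_z/\lambda_z^2,\qquad r_m=Vc_m-g^\top p_m,\qquad T=\{m:r_m=0\}.$$
Then $g^\top\lambda=V$. The first-order conditions say that $r\ge0$ and that every $x\in\mathcal X$ is supported on $T$. Define
$$\tau_m=\sum_z\frac{g_z}{\lambda_z}\,p_m(z)(1-p_m(z)),\qquad A=\min_{x\in\mathcal X}\tau^\top x,\qquad H=\begin{cases}\max_z g_z&\text{(PM)},\\ \sum_z g_z&\text{(GM)}.\end{cases}$$

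**The minimax risk (§2, §3).** Our main result closes the gap above.

**Theorems 1 and 2 (Combined).** *For every instance, and for both PM and GM,*
$$\boxed{\ \mathcal R^*(B)=\sigma^2F_B^*+\frac1{B^2}\Big(\sigma^2A-\frac{\pi^2\sigma^4H}{R^2}\Big)+o(B^{-2}).\ }$$

For instance, in the two-clinic example of HSK with integer $B$, the expansion is approximately $1.889\,\sigma^2/B+(1.93\,\sigma^2-45.8\,\sigma^4/R^2)/B^2$.

*Proof outline.* The lower bound is a van Trees inequality applied to the posterior, in a direction that depends on the observed counts. This dependence captures $A$. For the upper bound, we clip the responses at a level where the variance saved pays for the bias. A correction designed for Gaussian data then works with only two moments.

The attaining estimator uses $R$ and $\sigma$. The definition of $\mathcal R^*$ allows this, but the estimator of HSK uses neither. Theorem 3 covers that case too: the best coefficient that one policy can guarantee for all $R$ is exactly $\sigma^2A$.

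**Unknown source distributions (§4).** For $m\notin T$, let
$$\mathcal K_m=\inf\{\mathrm{KL}(p_m\|p'):g^\top p'>Vc_m\}\in(0,\infty],\qquad C(P)=\sum_{m\notin T}\frac{r_m}{\mathcal K_m},$$
where $p'$ ranges over distributions on $[K]$ and $\inf\emptyset=\infty$.

**Theorems 4 and 5 (Informal).** *A sequential policy that knows none of $P,R,\sigma$ has worst-case risk*
$$\frac{\sigma^2V}{B}+\big(\sigma^2C(P)+o(1)\big)\frac{\log B}{B^2}$$
*at every $P$. No uniformly good policy has a smaller coefficient at any $P$.*

None of these results requires (1) to have a unique or nondegenerate solution.

### 1.3 Related Work

**Sampling techniques.** The closest work is HSK, whose model and leading term we take as given. The $n^{-2}$ variance term caused by random stratum counts is classical for the post-stratified estimator (Stephan, 1945). We show that its budgeted version enters the risk of every fixed-plan policy, whatever the estimator. Our rounding argument uses the periodicity of knapsack problems (Gilmore and Gomory, 1966).

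**Second-order minimax estimation.** For a bounded Gaussian mean, the constant $\pi^2$, the squared-cosine prior and the tangent correction are due to Levit (1980) and Bickel (1981). We carry them over to a class with two moments, random group counts and an optimized design. Our prior for PM follows the idea of a hardest one-dimensional subproblem (Donoho, 1994), and Lemma 1 builds on the van Trees method (Gill and Levit, 1995). Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtain a second-order expansion in a different model, that of randomized experiments.

**Off-policy evaluation.** PM is a form of off-policy evaluation. Ma et al. (2021) give minimax rates up to constants for one logging policy. Kallus, Saito and Uehara (2021) give first-order efficiency bounds for several. Biswas and Zhu (2026) attain first-order efficiency while buying data from known loggers under a budget.

**Learning the sources.** HSK note that approximate knowledge of $P$ inflates their risk by a multiplicative factor. Nargesian, Asudeh and Jagadish (2021) sample costly sources of unknown composition to meet count requirements. Tao (2026) finds exact minimax values for a common Bernoulli mean with unknown response rates. Berthet and Perchet (2017) give rates for bandit optimization of a convex function of sampling proportions.

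Our constant $C(P)$ has the form found by Lai and Robbins (1985) and Burnetas and Katehakis (1996), and we use their change of measure. The pattern of guessing, verifying and falling back in §4 follows Lattimore and Szepesvári (2017). The additional step here is to show that bandit regret bounds the second-order risk of every estimator.

## 2 Lower Bounds

Define the *waste* of a feasible plan, and its minimum, by
$$W_B(n)=V(B-c^\top n)+r^\top n=VB-g^\top Pn,\qquad \rho(B)=\min_{n\in\mathbb N^M,\ c^\top n\le B}W_B(n).$$
Waste comes from unspent money and from overpriced sources. Using a single source in $T$ shows that $0\le\rho(B)\le V\max_m c_m$.

**Theorem 1.** *(a) For every $B>0$, every sequential policy has worst-case risk at least*
$$\frac{\sigma^2V}{B}+\frac1{B^2}\Big(\sigma^2\rho(B)-\frac{\pi^2\sigma^4H}{R^2}\Big).$$
*(b) The minimax risk over fixed plans satisfies*
$$\mathcal R^*(B)\ge\frac{\sigma^2V}{B}+\frac1{B^2}\Big(\sigma^2\rho(B)+\sigma^2A-\frac{\pi^2\sigma^4H}{R^2}\Big)-o(B^{-2}).$$

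All our lower bounds come from one inequality. Let $\zeta=(N-B\lambda)/\sqrt B$ and $v_z=\sqrt{g_z}$. For $\psi\in C_c^\infty(\mathbb R^K)$ with $\int\psi^2=1$, put
$$I(\psi)=4\int(v^\top\nabla\psi)^2\ \ \text{(PM)},\qquad I(\psi)=4\sum_zg_z\int(\partial_z\psi)^2\ \ \text{(GM)}.$$

**Lemma 1.** *Let $\mu$ have density $\psi^2$, and let responses in group $z$ be $\mathcal N(\mu_z,\sigma^2)$. There is a constant $C_\psi$ such that, for all $B>0$, all $\eta\in[0,1]$ and all sequential policies,*
$$B^2\,\mathbb E[\mathrm{loss}]\ge\sigma^2\big\{VB+\mathbb EW_B(n)+(1-\eta)Q_\eta\big\}-\sigma^4\{I(\psi)+C_\psi\eta\},$$
*where $Q_\eta=\sum_z(g_z/\lambda_z)\,\mathbb E\min(\zeta_z^2,\eta^2\lambda_z^2B)$.*

*Proof sketch of Theorem 1.* Priors on $[-R,R]^K$ can bring $I(\psi)$ arbitrarily close to $\pi^2H/R^2$, and $\eta=0$ then gives (a). A fixed plan cannot cancel the noise in its counts, so a competitive plan has $Q_\eta\ge A-o(1)$. This gives (b). Full proofs are in Appendix A.

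## 3 Method

### 3.1 Estimator design

Suppose a group has $k\ge1$ responses. Clip each to $[-R-\sigma\sqrt k,\ R+\sigma\sqrt k]$, and let $\bar X$ be the average of the clipped values. Set
$$\omega=(1-k^{-1/8})\frac{\pi}{R},\qquad f(t)=-\omega\tan\frac{\omega t}2\quad(|t|\le R),$$
and extend $f$ along its tangent lines outside $[-R,R]$. The *corrected mean* is
$$\hat\mu_k=\bar X+\frac{\sigma^2}{k}f(\bar X).$$

**Lemma 2.** *Uniformly over i.i.d. responses with mean $\mu\in[-R,R]$ and variance at most $\sigma^2$,*
$$\mathbb E(\hat\mu_k-\mu)^2\le\frac{\sigma^2}k-\frac{\pi^2\sigma^4}{R^2k^2}+O(k^{-17/8}).$$

The *post-stratified estimator* replaces each $\mu_z$ in the estimand by its group's sample mean, or by 0 for an empty group. Our *corrected estimator* changes it as follows. For GM, use the corrected mean in every nonempty group. For PM, use it only in one fixed group $z_*\in\arg\max_z g_z$. With a single correction, biases cannot accumulate across groups.

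### 3.2 Sampling plan design

Choose $x^\circ\in\mathcal X$ with $\tau^\top x^\circ=A$. Given $\lambda$, this is a linear program. Start from $n^0=\lfloor(B-B^{1/4})x^\circ\rfloor$. Spend the remainder $b=B-c^\top n^0$ on a plan attaining $\rho(b)$, and call the combined plan $n^\circ$.

**Lemma 3.** *We have $n^\circ=Bx^\circ+O(B^{1/4})$ and $W_B(n^\circ)=\rho(B)+o(1)$. Moreover,*
$$F_B^*=\frac VB+\frac{\rho(B)}{B^2}+o(B^{-2}).$$

**Theorem 2.** *The plan $n^\circ$ with the corrected estimator has worst-case risk at most*
$$\sigma^2F_B^*+\frac1{B^2}\Big(\sigma^2A-\frac{\pi^2\sigma^4H}{R^2}\Big)+o(B^{-2}).$$
*In contrast, any plan attaining $F_B^*$, paired with post-stratification, has worst-case risk at least $\mathcal R^*(B)+(\pi^2\sigma^4H/R^2-o(1))/B^2$.*

By Lemma 3, the first bound matches Theorem 1(b).

To study policies that do not know $R$, fix $\sigma$ and a family of fixed-plan policies indexed by $B$. Put
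$$\Gamma(R)=\limsup_{B\to\infty}B^2\Big(\sup_{\mathcal P(R,\sigma)}\mathrm{risk}-\sigma^2F_B^*\Big).$$

**Theorem 3.** *(a) The plan $n^\circ$ with post-stratification uses neither $R$ nor $\sigma$, and has $\Gamma(R)=\sigma^2A$ for all $R$.*

*(b) Every family has $\sup_R\Gamma(R)\ge\sigma^2A$.*

*(c) For PM, a family with $\Gamma(R)<\sigma^2A$ at some $R$ has $\Gamma(R')>\sigma^2A$ at some other $R'$.*

The proofs for this section are in Appendix B.

## 4 Unknown source distributions

The planner now knows only $q$, $c$ and $B$. For a matrix $Q$ and a set $U$ of sources, let $V(Q_U)$ be the value of (1) using those columns of $Q$. It is infinite if they do not cover. When they cover, let $h(Q_U)$ be the vector $g/V$ of that program. Its first-order conditions say that $h(Q_U)^\top Q_m\le c_m$ on $U$, with equality on the support of any minimizer.

### 4.1 Upper Bound

For large $B$, set
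$$\ell=\log B,\quad \epsilon=\frac1{\log\ell},\quad k_1=\lceil\sqrt\ell\rceil,\quad k_2=\lceil\ell^2\rceil,\quad k_3=\Big\lceil\frac B{\sqrt\ell}\Big\rceil,\quad\beta=\ell+(K+1)\log(k_2+1).$$

1. **Screen.** Draw $k_1$ observations from each source, and let $\tilde P$ be the empirical matrix. Put $\tilde T=\{m:h(\tilde P)^\top\tilde p_m\ge c_m-\epsilon\}$, or $\tilde T=[M]$ if $\tilde P$ does not cover.

2. **Verify.** Write $\hat p_{m,k}$ for the empirical distribution of the first $k$ labels drawn from $m$ in this step. Let $\hat P$ have columns $\hat p_{m,k_2}$. Draw $k_2$ observations from each $m\in\tilde T$ and compute $\hat h=h(\hat P_{\tilde T})$. Sample each $m\notin\tilde T$ at most $k_2$ times, and *dismiss* it as soon as
$$k\cdot\inf\{\mathrm{KL}(\hat p_{m,k}\|p'):\hat h^\top p'\ge c_m-\epsilon\}\ge\beta.$$
If all these sources are dismissed, put $U=\tilde T$. Otherwise put $U=[M]$ and complete $k_2$ draws from every source.

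3. **Select.** Choose a smallest set $S\subseteq U$ with $V(\hat P_S)\le V(\hat P_U)+\epsilon$.

4. **Commit.** Let $B'$ be the remaining budget. Draw $k_3$ new observations from each $m\in S$, and solve (1) with their empirical columns to get $\hat x$. Continue until this step has drawn at least $\lfloor B'\hat x_m\rfloor$ observations from each $m\in S$.

Sampling halts early if a draw is unaffordable, or if $\hat h$ or $\hat x$ is undefined for lack of coverage. The output is the post-stratified estimator on all the data.

**Theorem 4.** *For every covering $P$ and all $R,\sigma$, this policy has worst-case risk at most*
$$\frac{\sigma^2V}B+\big(\sigma^2C(P)+o(1)\big)\frac{\log B}{B^2}.$$

The proof, in Appendix C, shows that only the draws from overpriced sources in Step 2 contribute at order $B^{-2}\log B$.

### 4.2 Lower Bound

A policy could guess one particular $P$ and do well only there. As in bandit theory, we exclude such policies. Fix $R$ and $\sigma$. A family of sequential policies that does not depend on $P$ is *uniformly good* if its worst-case risk is at most $\sigma^2V(P)/B+O(B^{-2+\alpha})$ for every covering $P$ and every $\alpha>0$. The policy above is uniformly good.

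**Theorem 5.** *At every covering $P$, a uniformly good family has worst-case risk at least*
$$\frac{\sigma^2V}B+\big(\sigma^2C(P)-o(1)\big)\frac{\log B}{B^2}.$$
*This holds even if it knows $R$ and $\sigma$ and uses the responses to choose sources.*

*Proof sketch.* By Lemma 1, such a policy rarely buys much from an overpriced source $m$. If $p_m$ is changed so that the source becomes worth buying, the same lemma forces the policy to buy from it heavily. Distinguishing the two cases takes about $(\log B)/\mathcal K_m$ draws, and each wastes $r_m$. See Appendix D.

## 5 Conclusion

We determined the minimax risk of budgeted multi-source mean estimation through order $B^{-2}$, and the exact logarithmic price of unknown source compositions. Apart from Theorem 1(a), the theorems are asymptotic for a fixed instance. We do not obtain expansions that are uniform in a growing number of groups, and we do not address the prediction problems of HSK.

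## References

- Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank–Wolfe. *NeurIPS*.
- Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.
- Biswas, A. and Zhu, R. (2026). Adaptive budgeted data acquisition for robust off-policy evaluation from multiple loggers. arXiv:2611.10095.
- Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Gilmore, P. C. and Gomory, R. E. (1966). The theory and computation of knapsack functions. *Oper. Res.* 14.
- Harding, M. O., Singh, V. and Kandasamy, K. (2026). Learning from biased and costly data sources: minimax-optimal data collection under a budget. *COLT*; arXiv:2602.17894.
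- Kallus, N., Saito, Y. and Uehara, M. (2021). Optimal off-policy evaluation from multiple logging policies. *ICML*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Levit, B. Ya. (1980). On the second order asymptotically minimax estimates. *Teor. Veroyatnost. i Primenen.* 25, 561–576.
- Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
- Nargesian, F., Asudeh, A. and Jagadish, H. V. (2021). Tailoring data source distributions for fairness-aware data integration. *PVLDB* 14.
- Stephan, F. F. (1945). The expected value and variance of the reciprocal and other negative powers of a positive Bernoullian variate. *Ann. Math. Statist.* 16.
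- Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
- Tao, S. (2026). The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252.

## A Proof of Theorem 1

For any sequential policy, $N-Pn$ is a sum of at most $B/\min_mc_m$ bounded martingale differences. Hence
$$\mathbb EN=P\,\mathbb En,\qquad \mathbb E\|N-Pn\|^2=O(B),\qquad \mathbb E\Big[\frac{2V}B-\frac{g^\top N}{B^2}\Big]=\frac VB+\frac{\mathbb EW_B(n)}{B^2}.\tag{2}$$

**Proof of Lemma 1.** Let $D$ be the full transcript, including the seed, and let $s_z$ be the sum of the responses in group $z$. Neither the sampling rule nor the label probabilities involve $\mu$. The posterior density is therefore $\psi^2L$, where
$$L(\mu)\propto\exp\Big\{\sigma^{-2}\sum_z\big(s_z\mu_z-N_z\mu_z^2/2\big)\Big\},\qquad\int\psi^2L=1.$$

Put $\Psi=\psi\sqrt L$. Fix $w\in\mathbb R^K$, an estimator $\hat\theta$ of $w^\top\mu$, and a bounded $D$-measurable vector $u$. Write $\partial=u^\top\nabla_\mu$. Integration by parts gives $\int(\hat\theta-w^\top\mu)\,\partial(\Psi^2)=w^\top u$. Expanding $\int\{(\hat\theta-w^\top\mu)\Psi-2\partial\Psi\}^2\ge0$ then gives
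$$\mathbb E[(\hat\theta-w^\top\mu)^2\mid D]\ge2w^\top u-4\int(\partial\Psi)^2 .$$

With $l=\log L$, we have
$$4\int(\partial\Psi)^2=\int\big[4(\partial\psi)^2+4\psi\,\partial\psi\,\partial l+\psi^2(\partial l)^2\big]L .$$
Subtract $\int\partial^2(\psi^2L)=0$ and use $\partial^2l=-\sum_zu_z^2N_z/\sigma^2$. This yields
$$4\int(\partial\Psi)^2=\sum_z\frac{u_z^2N_z}{\sigma^2}+\mathbb E[u^\top J(\mu)u\mid D],\qquad J=\frac{2(\nabla\psi\nabla\psi^\top-\psi\nabla^2\psi)}{\psi^2}.$$
Here we used that $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. Since $\psi^2J$ is bounded with compact support, $\mathbb E\|J(\mu)\|<\infty$. Integration by parts gives $\mathbb EJ(\mu)=4\int\nabla\psi\nabla\psi^\top$. We have shown that
$$\mathbb E(\hat\theta-w^\top\mu)^2\ge\sum_z\mathbb E\Big[2w_zu_z-\frac{u_z^2N_z}{\sigma^2}\Big]-\mathbb E[u^\top J(\mu)u].\tag{3}$$

Let $d_z=N_z/(B\lambda_z)-1$, and let $t_z$ be $d_z$ clipped to $[-\eta,\eta]$. Choose
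$$u_z=\frac{\sigma^2w_z(1-t_z)}{B\lambda_z}.$$
The $z$th bracket in (3) equals $\sigma^2w_z^2/(B\lambda_z)$ times
$$1-d_z+2t_zd_z-t_z^2-d_zt_z^2\ \ge\ 1-d_z+(1-\eta)t_z^2 .$$
The inequality holds because $t_zd_z\ge t_z^2$ and $d_zt_z^2\le\eta t_zd_z$. Since $|t_z|\le\eta$ and $J$ is integrable,
$$\mathbb E[u^\top Ju]\le\frac{\sigma^4}{B^2}\Big\{4\int\Big(\sum_z\frac{w_z}{\lambda_z}\partial_z\psi\Big)^2+O(\eta)\Big\},$$
with a constant that does not depend on $B$ or the policy.

For PM take $w=q$. For GM, sum over the $K$ coordinate vectors $w$. In both cases the weights $w_z^2$ add up to $a_z$, and the integrals add up to $I(\psi)$. Finally,
$$\sum_z\frac{a_z(1-d_z)}{B\lambda_z}=\frac{2V}B-\frac{g^\top N}{B^2},\qquad\sum_z\frac{a_z\mathbb Et_z^2}{B\lambda_z}=\frac{Q_\eta}{B^2}.$$
The lemma follows from (2). ∎

**Choice of prior.** Let $\phi,\chi\in C_c^\infty(\mathbb R)$ have unit $L^2$ norm. For GM take $\psi(\mu)=\prod_z\phi(\mu_z)$. For PM take
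$$\psi(\mu)=\phi(\mu_{z_*})\prod_{z\ne z_*}\chi\Big(\mu_z-\frac{v_z}{v_{z_*}}\mu_{z_*}\Big).\tag{4}$$
The $\chi$ factors are constant in the direction $v$. Thus $I(\psi)=4H\int\phi'^2$ in both problems.

Suppose $\phi$ is supported in $(-R,R)$. Since $v_z\le v_{z_*}$, the prior (4) lies in $[-R,R]^K$ whenever $\chi$ is supported close enough to 0. The infimum of $4\int\phi'^2$ over such $\phi$ is $\pi^2/R^2$. It is approached by smooth approximations of $R^{-1/2}\cos(\pi t/(2R))$.

**Proof of (a).** Apply Lemma 1 with $\eta=0$ and these priors, and use $W_B(n)\ge\rho(B)$. ∎

**Proof of (b).** Fix $\eta\in(0,1)$. We claim that every sequence of fixed plans with $B\to\infty$ satisfies
$$\liminf\{W_B(n)-\rho(B)+(1-\eta)Q_\eta\}\ge(1-\eta)A .$$
Since $W_B(n)\ge\rho(B)$, it suffices to consider subsequences on which $Q_\eta$ is bounded.

The labels are independent, so $\mathbb E\|\zeta-\mathbb E\zeta\|^4=O(1)$. If $|\mathbb E\zeta_z|$ diverged along a further subsequence, so would $Q_\eta$. Hence $\mathbb E\zeta=(Pn-B\lambda)/\sqrt B$ is bounded, and $\mathbb E\|\zeta\|^4=O(1)$. Removing the truncation therefore changes $Q_\eta$ by $O(1/B)$, so
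$$Q_\eta\ge\sum_z\frac{g_z}{\lambda_z}\frac{\operatorname{Var}N_z}B-O(1/B)=\frac{\tau^\top n}B-O(1/B).$$
Each limit point $x$ of $n/B$ is feasible in (1) and has $Px=\lambda$. It lies in $\mathcal X$, so $\tau^\top x\ge A$. This proves the claim.

Insert the claim in Lemma 1, let $B\to\infty$, and then let $\eta\to0$. For every fixed $\psi$, uniformly over fixed-plan policies,
$$\mathbb E[\mathrm{loss}]\ge\frac{\sigma^2V}B+\frac{\sigma^2\rho(B)+\sigma^2A-\sigma^4I(\psi)}{B^2}-o(B^{-2}).\tag{5}$$
Letting $I(\psi)$ approach $\pi^2H/R^2$ finishes the proof. ∎

## B Proofs of Theorems 2 and 3

The identity $1/u=2/m-u/m^2+(u-m)^2/(m^2u)$ gives, for every positive vector $u$,
$$F(u)=\frac{2V}B-\frac{g^\top u}{B^2}+\frac1{B^2}\sum_z\frac{g_z(u_z-B\lambda_z)^2}{u_z}.\tag{6}$$

**Proof of Lemma 2.** For each fixed $k$ the estimator is bounded, so we may take $k$ large. Let $X$ be the clipped version of $Y$. Put $\gamma=\sigma^2/k$, $b=\mathbb EX-\mu$ and $\Delta=\bar X-\mu$.

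When $Y\ne X$, the number $X-\mu$ has the sign of $Y-X$ and modulus at least $\sigma\sqrt k$. Therefore
$$\sigma^2\ge\mathbb E(X-\mu)^2+2\sigma\sqrt k\,\mathbb E|Y-X|\ge\mathbb E(X-\mu)^2+2\sigma\sqrt k\,|b| .$$
It follows that $|b|\le\sqrt\gamma/2$ and
$$\mathbb E\Delta^2\le\frac{\mathbb E(X-\mu)^2}k+b^2\le\gamma-\tfrac32\sqrt\gamma\,|b|.\tag{7}$$
Also $\mathbb E(\bar X-\mathbb EX)^4\le3\gamma^2+4(R+\sigma\sqrt k)^2\sigma^2/k^3$. Hence $\mathbb E\Delta^4=O(k^{-2})$.

On $[-R,R]$ we have $2f'+f^2=-\omega^2$ and $\cos(\omega t/2)\ge k^{-1/8}$. Thus $f(\mu)=O(k^{1/8})$ and $f'(\mu)=O(k^{1/4})$, and $f'$ is Lipschitz on $\mathbb R$ with constant $O(k^{3/8})$. With $\alpha=1+\gamma f'(\mu)$, Taylor's theorem gives
$$\hat\mu_k-\mu=\alpha\Delta+\gamma f(\mu)+\mathrm{Rem},\qquad\|\mathrm{Rem}\|_{L^2}=O(\gamma k^{3/8})\,(\mathbb E\Delta^4)^{1/2}=O(k^{-13/8}).$$
By (7),
$$\mathbb E(\alpha\Delta+\gamma f(\mu))^2\le\alpha^2\gamma+\gamma^2f(\mu)^2-\alpha|b|\big(\tfrac32\alpha\sqrt\gamma-2\gamma|f(\mu)|\big).$$
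For large $k$, both $\alpha$ and the last parenthesis are positive, so the last term can be dropped. What remains equals
$$\gamma+\gamma^2\{2f'(\mu)+f(\mu)^2\}+\gamma^3f'(\mu)^2=\gamma-\omega^2\gamma^2+O(k^{-5/2}).$$
By Cauchy–Schwarz, the remainder adds $O(k^{-1/2}k^{-13/8})=O(k^{-17/8})$. Replacing $\omega$ by $\pi/R$ costs the same order. ∎

**Proof of Lemma 3.** We have $b=B^{1/4}+O(1)$, which gives the first claim. Since $n^0$ is supported on $T$, we have $W_B(n^\circ)=\rho(b)$. It remains to show that $\rho(b)\le\rho(B)+o(1)$.

Suppose two costs in $T$ have irrational ratio. For any $\delta>0$, finitely many nonnegative multiples of one are $\delta$-dense modulo the other. These two sources can therefore spend all but $o(1)$ of the budget $b$, and $\rho(b)\to0$.

Otherwise the costs in $T$ generate a group $c_0\mathbb Z$, and every large multiple of $c_0$ is a nonnegative integer combination of them. Let $n'$ attain $\rho(B)$. Since $\rho$ is bounded, $n'$ makes $O(1)$ draws outside $T$ and leaves $O(1)$ unspent. Its spending on $T$ is thus a multiple of $c_0$ of size $B-O(1)$. Subtracting $B-b\in c_0\mathbb Z$ leaves a multiple of $c_0$ of size $b-O(1)$, which can be spent exactly on $T$. This gives a plan for budget $b$ with the same draws outside $T$ and the same unspent amount as $n'$. Hence $\rho(b)\le\rho(B)$.

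Finally, apply (6) with $u=Pn$. Its first two terms sum to $V/B+W_B(n)/B^2$. Its last term is nonnegative, and is $O(B^{-5/2})$ for $n=n^\circ$. ∎

**Averaging over the counts.** Let $\mathcal G=\{\|N-B\lambda\|_\infty\le B^{2/3}\}$. On $\mathcal G$ we have $N_z=B\lambda_z(1+O(B^{-1/3}))$. On every path, $N=O(B)$ and $\|\zeta\|^2=O(B)$. So (2) and (6) give, for any sequential policy,
$$\mathbb E[F(N)\mathbf 1_{\mathcal G}]=\frac VB+\frac1{B^2}\Big\{\mathbb EW_B(n)+(1+o(1))\sum_z\frac{g_z}{\lambda_z}\mathbb E\zeta_z^2\Big\}+O\Big(\frac{\mathbb P(\mathcal G^c)}B\Big).\tag{8}$$

Consider fixed plans with $Pn-B\lambda=o(\sqrt B)$ and $W_B(n)=\rho(B)+o(1)$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)=O(B^{-3})$. By Lemma 3, (8) becomes
$$\mathbb E[F(N)\mathbf 1_{\mathcal G}]=F_B^*+\frac{\tau^\top n/B}{B^2}+o(B^{-2}).\tag{9}$$
This applies to $n^\circ$, for which $\tau^\top n^\circ/B\to A$.

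**Proof of Theorem 2.** Condition on all the labels. The responses are then independent, and identically distributed within each group. Both estimators have bounded conditional risk, so $\mathcal G^c$ contributes $O(B^{-3})$.

On $\mathcal G$, the errors in different groups are independent. For PM, all but at most one have mean zero, so the cross terms vanish. By Lemma 2, the corrected estimator has conditional risk at most
$$\sigma^2F(N)-\frac{\pi^2\sigma^4}{R^2}\sum_{z\text{ corrected}}\frac{a_z}{N_z^2}+O(B^{-17/8}).$$
The sum is $(H+o(1))/B^2$ uniformly on $\mathcal G$. Now (9) proves the first statement.

Next let $n$ attain $F_B^*$. By (6) and Lemma 3, $W_B(n)=\rho(B)+o(1)$ and $Pn-B\lambda=o(\sqrt B)$. Thus (9) applies, and $\liminf\tau^\top n/B\ge A$. On $\mathcal G$, post-stratification has conditional risk at most $\sigma^2F(N)$, with equality when all variances are $\sigma^2$. Its worst-case risk is therefore at least $\sigma^2F_B^*+(\sigma^2A-o(1))/B^2$. Comparing with the first statement proves the second. ∎

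**Proof of Theorem 3.** Part (a) follows from (9) and the conditional risk just computed. Part (b) follows from Theorem 1(b) and Lemma 3 on letting $R\to\infty$.

For (c), suppose that $\Gamma(R)\le\sigma^2A$ for all $R$ and that $\Gamma(R_0)\le\sigma^2A-\delta$ for some $\delta>0$. Use the prior (4) with $\chi$ supported in $[-R_0/2,R_0/2]$. Take $\phi(t)=R_1^{-1/2}\phi_1(t/R_1)$, where $\phi_1$ is fixed and $\phi_1(0)\ne0$.

This prior has compact support, and $I(\psi)=O(R_1^{-2})$. Under it, $|\mu_{z_*}|\le R_0/2$ implies $\mu\in[-R_0,R_0]^K$. That box therefore has mass at least $\kappa/R_1$ for some $\kappa>0$ and all large $R_1$. Averaging the assumed risk bounds over the prior gives
$$\limsup_B B^2\big(\mathbb E[\mathrm{loss}]-\sigma^2F_B^*\big)\le\sigma^2A-\kappa\delta/R_1 .$$
By (5) and Lemma 3, the left side is at least $\sigma^2A-O(R_1^{-2})$. This is a contradiction for large $R_1$. ∎

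## C Proof of Theorem 4

Call a set $S$ *minimal* if $V(P_S)<\infty$ and every proper subset has a larger value.

**Lemma 4.** *Let $P_U$ cover, and let $Q$ differ from $P$ by at most $\delta$ in each entry. As $\delta\to0$:*

*(a) $V(Q_U)=V(P_U)+O(\delta)$ and $h(Q_U)=h(P_U)+O(\sqrt\delta)$.*

*(b) If $U$ is minimal, the program for $P_U$ has a unique minimizer $x^U$, which is positive on $U$. The minimizer for $Q_U$ is $x^U+O(\delta)$.*

*Proof.* (a) Let $x$ and $x'$ be minimizers for $P_U$ and $Q_U$. Then $V(Q_U)\le F(Q_Ux)\le V(P_U)+O(\delta)$. The coordinates of $Q_Ux'$ are at least $a_z/V(Q_U)$, so they are bounded away from zero. Consequently
$$V(P_U)\le F(P_Ux')\le V(Q_U)+O(\delta).$$
This proves the first claim.

Apply (6) to the program for $P_U$, with $B=1$ and $u=P_Ux'$. Since $g^\top u\le V$ in that program, the last sum in (6) is $O(\delta)$. Thus $Q_Ux'=P_Ux+O(\sqrt\delta)$, which proves the second claim.

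(b) Minimality forces every minimizer to be positive on $U$. Hence $h(P_U)^\top p_m=c_m$ for all $m\in U$. If $P_Uy=0$ with $y\ne0$, then $c^\top y=0$, and moving along $y$ gives a minimizer with smaller support. So the columns of $P_U$ are independent, and $x\mapsto F(P_Ux)$ has positive definite Hessian.

The implicit function theorem on the hyperplane $c^\top x=1$ now gives a positive stationary point $x^U+O(\delta)$ for $Q_U$. By strict convexity it is the unique minimizer. ∎

Take $B$ large. There are finitely many sets of sources, so all constants below are uniform over them. Imagine that all $k_2$ potential labels of each source in Step 2 are drawn in advance. Then $\hat P$ is always defined. With the entrywise maximum norm, let
$$\mathcal E_1=\{\|\tilde P-P\|_\infty\le\epsilon^3\},\qquad\mathcal E_2=\{\|\hat P-P\|_\infty\le\epsilon^3\},$$
$$\mathcal E_3=\{k\,\mathrm{KL}(\hat p_{m,k}\|p_m)<\beta\ \text{ for all }m\text{ and all }k\le k_2\}.$$
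Hoeffding's inequality gives $\mathbb P(\mathcal E_1^c)=o(\ell^{-2})$ and $\mathbb P(\mathcal E_2^c)=O(B^{-3})$. The method of types bounds the failure probability of each pair $(m,k)$ by $(k+1)^Ke^{-\beta}$. Hence $\mathbb P(\mathcal E_3^c)\le M/B$.

**The selected set.** Either $\tilde T=[M]$, or $\tilde T$ contains the support of a minimizer for $\tilde P$. An empirical entry can be positive only if the true entry is, so $P_{\tilde T}$ covers almost surely. For the same reason, a set that does not cover under $P$ has infinite empirical value.

On $\mathcal E_2$, Lemma 4(a) therefore shows that the condition in Step 3 is equivalent to $V(P_S)=V(P_U)$. Thus $S$ is minimal on $\mathcal E_2$.

On $\mathcal E_2\cap\mathcal E_3$, every dismissed source has $\hat h^\top p_m<c_m-\epsilon$. Otherwise $p_m$ would be admissible in the infimum of Step 2, contradicting $\mathcal E_3$. Since $\hat h=h(P_{\tilde T})+O(\epsilon^{3/2})$, we get $h(P_{\tilde T})^\top p_m<c_m$.

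If all sources outside $\tilde T$ are dismissed, a minimizer on $\tilde T$ therefore satisfies the first-order conditions of the full program. Otherwise $U=[M]$. In both cases $V(P_S)=V$. So on $\mathcal E_2\cap\mathcal E_3$ we have $x^S\in\mathcal X$ and $S\subseteq T$.

**Waste during exploration.** Write $h=g/V$. For each $m\notin T$, fix a finite $\kappa_m\in(0,\mathcal K_m)$. We claim that for some $\delta>0$,
$$\|\hat p-p_m\|_\infty\le\delta\ \text{ and }\ h^\top p'\ge c_m-\delta\quad\Longrightarrow\quad\mathrm{KL}(\hat p\|p')\ge\kappa_m.\tag{10}$$

If not, compactness and joint lower semicontinuity of KL give a $p'$ with $h^\top p'\ge c_m$ and $\mathrm{KL}(p_m\|p')\le\kappa_m$. This $p'$ charges every point in the support of $p_m$. Since $h^\top p_m<c_m$, one such point has $h_z<c_m$, and therefore $\max_zh_z>c_m$. Mixing $p'$ with a small mass at a maximizer of $h$ makes $h^\top p'>c_m$ while keeping the divergence below $\mathcal K_m$. This contradicts the definition of $\mathcal K_m$ and proves (10).

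On $\mathcal E_1\cap\mathcal E_2$, Lemma 4(a) gives $\tilde T=T$ and $\hat h=h+o(1)$. At $k=\lceil\beta/\kappa_m\rceil\le k_2$, Hoeffding's inequality gives $\|\hat p_{m,k}-p_m\|_\infty\le\delta$ with probability $1-o(\ell^{-2})$. By (10), with probability $1-o(\ell^{-2})$ every $m\notin T$ is dismissed within $\lceil\beta/\kappa_m\rceil$ draws.

In all cases, the source counts $n^{\rm ex}$ of Steps 1 and 2 are $O(\ell^2)$. Since $k_1=o(\ell)$ and $\beta\sim\ell$, letting $\kappa_m\uparrow\mathcal K_m$ gives
$$\mathbb E[r^\top n^{\rm ex}]\le(C(P)+o(1))\,\ell.\tag{11}$$

**The final counts.** Condition on Steps 1–3, and suppose $S$ is minimal. The empirical columns in Step 4 have mean squared error $O(1/k_3)$. Outside an event of probability $O(B^{-3})$, their entries are accurate to within $B^{-2/5}$.

In that case Lemma 4(b) gives $\lfloor B'\hat x_m\rfloor\ge k_3$ on $S$. Step 4 is then completed and leaves $O(1)$ unspent. Also $n=B\hat x+O(\ell^2)$. Together with Azuma's inequality and the martingale variance bound for the Step 4 labels, this gives, conditionally,
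$$\mathbb P\big(\|N-BPx^S\|_\infty>B^{2/3}\big)=O(B^{-3}),\qquad\mathbb E\|N-BPx^S\|^2=O(B+B^2/k_3)=O(B\sqrt\ell).$$

The set $S$ is minimal with probability $1-O(B^{-3})$. With probability $1-O(1/B)$, we also have $Px^S=\lambda$ and $S\subseteq T$. Both $W_B(n)$ and $\|\zeta\|^2$ are always $O(B)$. Removing the conditioning therefore gives
$$\mathbb P(\mathcal G^c)=O(1/B),\qquad\mathbb E\|\zeta\|^2=O(\sqrt\ell),\qquad\mathbb EW_B(n)\le\mathbb E[r^\top n^{\rm ex}]+O(1).$$
Moreover, with probability $1-O(B^{-3})$, every $N_z$ is at least a fixed positive multiple of $B$.

**The risk.** The policy chooses sources using labels only. Given all the labels, the risk of post-stratification is therefore bounded, and it is at most $\sigma^2F(N)$ when no group is empty. The event $\mathcal G^c$ contributes at most $O(1/B)\cdot O(1/B)+O(B^{-3})$. By (8) and (11), the event $\mathcal G$ contributes at most
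$$\frac{\sigma^2V}B+\frac{\sigma^2}{B^2}\big\{(C(P)+o(1))\ell+O(\sqrt\ell)\big\}.$$
This proves the theorem. ∎

## D Proof of Theorem 5

Fix a prior $\psi^2$ supported in $[-R,R]^K$ and use Gaussian responses. All probabilities below average over this prior. Fix $\alpha\in(0,1)$. By Lemma 1 with $\eta=1/2$, a uniformly good family satisfies
$$\mathbb EW_B(n)+Q_{1/2}=O(B^\alpha)\tag{12}$$
at each covering matrix, with $W_B$ and $Q_{1/2}$ defined for that matrix.

Fix $m\notin T$ with $\mathcal K_m<\infty$. Choose $p'$ with $g^\top p'>Vc_m$ and $\mathrm{KL}(p_m\|p')<\infty$. Let $P'$ be $P$ with column $m$ replaced by $p'$. It covers because $P_T$ does. Primes will denote quantities under $P'$.

Move from any $x\in\mathcal X$ toward the plan that spends everything on $m$. The derivative of $F(P'\,\cdot\,)$ in this direction is $V-g^\top p'/c_m<0$, so $V'<V$. A feasible $x$ with $x_m=0$ has $F(P'x)=F(Px)\ge V$, and hence $P'x\ne\lambda'$. By compactness there is a $\delta>0$ such that
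$$x\ge0,\quad c^\top x\le1,\quad x_m\le\delta\quad\Longrightarrow\quad\|P'x-\lambda'\|_\infty\ge2\delta .$$

Let $\mathcal A=\{n_m\ge\delta B\}$. Under $P$ we have $r_mn_m\le W_B(n)$. So (12) and Markov's inequality give $\mathbb P(\mathcal A)=O(B^{\alpha-1})$.

On $\mathcal A^c$, either $\|N-P'n\|_\infty\ge\delta B$ or $\|N-B\lambda'\|_\infty\ge\delta B$. Under $P'$, the first event has probability $O(1/B)$ by (2). On the second, the random sum whose expectation is $Q'_{1/2}$ is at least a fixed positive multiple of $B$. By (12), this event has probability $O(B^{\alpha-1})$. Hence $\mathbb P'(\mathcal A^c)=O(B^{\alpha-1})$.

The two experiments differ only in the label distribution of source $m$. By the chain rule, the divergence between their joint laws of $(\mu,D)$ is $\mathbb E[n_m]\,\mathrm{KL}(p_m\|p')$. The Bretagnolle–Huber inequality gives
$$\tfrac12\exp\{-\mathbb E[n_m]\,\mathrm{KL}(p_m\|p')\}\le\mathbb P(\mathcal A)+\mathbb P'(\mathcal A^c)=O(B^{\alpha-1}).$$
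Letting $\alpha\downarrow0$ and optimizing over $p'$ yields $\liminf\mathbb E[n_m]/\log B\ge1/\mathcal K_m$. This also holds trivially when $\mathcal K_m=\infty$. Therefore
$$\mathbb EW_B(n)\ge\sum_{m\notin T}r_m\,\mathbb E[n_m]\ge(C(P)-o(1))\log B .$$
Lemma 1 with $\eta=0$ bounds the risk below by $\sigma^2V/B+\sigma^2\,\mathbb EW_B(n)/B^2-O(B^{-2})$, which completes the proof. ∎
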